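\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lemm}[Theo]{Lemma}
\newtheorem{Rema}[Theo]{Remark}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\B{\mathcal B}
\def\cR{\mathcal R}
\def\dd{\mathrm d}
\def\ee{\mathrm e}
\def\one{\mathbf 1}
\def\br{\langle r\rangle}
\def\bg{\bar\gamma}

\begin{document}
\title{Exact tails and a condensation transition for the isotropic generalized Zig-Zag process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the tail of the invariant measure of a run-and-tumble process attracted by the origin of $\RR^d$, $d\geq2$. Velocities are bounded, the jump rate and the tumbling kernel are positive and rotation-invariant, and the mean radial velocity is negative. Under regularity assumptions, and apart from some critical cases where we only identify $\alpha$, the spatial density is equivalent to $C|x|^{-\gamma}\ee^{-\alpha|x|}$, with $\alpha$ and $\gamma$ given by an eigenvalue problem in the velocity variable. There are two phases. In the first, a distant point is reached through many runs and $\gamma$ is not universal. In the second, it is reached through a bounded number of runs and the limiting velocity law has an atom. For the standard model, with uniform velocities in a ball and rate $1+\chi\,\mathrm{sign}(x\cdot v)$, no case is left out, and the second phase exists if and only if $d\geq4$. With a biased kernel it exists in every dimension $d\geq2$. In all the cases where we obtain the equivalent, we deduce exponential convergence in $L^2$ of the invariant measure.
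\end{abstract}

\noindent\textbf{MSC Classification 2020:} 60J25, 60F10, 35Q92, 35B40.

\tableofcontents

\section{Introduction}

A flagellated bacterium swims along straight lines and changes direction at random times. If the frequency or the outcome of these tumbles depends on the direction of a source of attractant, the bacterium can stay near the source although no force acts on it. The usual model (see \cite{ODA}) is the piecewise-deterministic Markov process $(X_t,V_t)$ on $E=\RR^d\times\B$, where $\B$ is the closed unit ball, with generator
\begin{equation}\label{gen}
LF(x,v)=v\cdot\nabla_xF(x,v)+\lambda(x,v)\int_\B\big(F(x,v')-F(x,v)\big)Q(x,v,\dd v').
\end{equation}
F\'etique \cite{Fet} calls it the generalized Zig-Zag process. Its invariant measure $\pi$ describes the profile of the cluster that forms around the source, and in general it is not explicit. Our aim is to find its exact behaviour at infinity.

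\bigskip
In dimension one the answer is known. With two velocities $\pi$ is explicit \cite{FGM,BR}. With a continuum of velocities, Calvez, Raoul and Schmeiser \cite{CRS} proved that the stationary density is equivalent to $\ee^{-\alpha|x|}$ times a velocity profile, where $\alpha$ solves a dispersion relation. From this they deduced exponential convergence in $L^2(\pi)$, and they left higher dimensions open.

For $d\geq2$, existence of $\pi$ and exponential convergence in weighted total variation were established by Mischler and Weng \cite{MW} for the rate $1+\chi\,\mathrm{sign}(x\cdot v)$, and by Evans and Yolda\c s for non-radial attractants \cite{EY1} and for angle-dependent kernels in the plane \cite{EY2}. F\'etique \cite{Fet} studies general rates and position-dependent kernels and obtains some exponential moments. These works bound the tail from above, with an exponent coming from a Lyapunov function. To our knowledge the true rate of decay has not been identified for $d\geq2$. As pointed out in \cite{EY2}, the lack of information on $\pi$ is also what blocks $L^2$ methods. For unbounded velocities the tails are stretched exponentials, and the $L^2$ result of \cite{BEZ} is conditional on their precise form. A harmonic force, a different confinement mechanism, is treated in \cite{GMS}.

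We show that the one-dimensional picture changes in two ways. The curvature of the spheres $\{|x|=r\}$ produces a power of $|x|$ that depends on the parameters. More importantly, the dispersion relation may have no solution, and the tail is then created by one very long run.

Related phenomena are known in homogeneous media. Caillerie \cite{Cai} and Bouin and Caillerie \cite{BC} found that the velocity eigenproblem of an unbiased jump process can have a singular solution in higher dimension. Mori, Le Doussal, Majumdar and Schehr \cite{MLMS} described a condensation in the large deviations of a free run-and-tumble particle, and we borrow their names for the phases. Similar dichotomies occur for maxima of random walks \cite{BD} and for correlation lengths \cite{AIOV}. Corrections to Cram\'er asymptotics for asymptotically homogeneous chains on the half-line are studied in \cite{DKW}.

\subsection*{Framework}

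Let $d\geq2$. We write $r=|x|$, $\omega=x/r$ (with $\omega=e_1$ if $x=0$), $\theta=\omega\cdot v$ and $\br=\max(r,1)$. For functions of the velocity alone, $\theta=e_1\cdot v$. Our assumptions are the following.
\begin{itemize}
\item[$(\mathcal H_1)$:] $\nu$ is a rotation-invariant probability measure on $\B$ with $\int|v|^{-1}\dd\nu<\infty$, and $\nu(|v|\geq1-\varepsilon)\sim c_\nu\varepsilon^\sigma$ as $\varepsilon\to0$, for some $c_\nu>0$ and $\sigma\geq0$.
\item[$(\mathcal H_2)$:] $Q(x,v,\dd v')=q(\omega,v,v')\nu(\dd v')$, where $q$ is positive and $C^2$ on $\mathcal S^{d-1}\times\B\times\B$, and $q(O\omega,Ov,Ov')=q(\omega,v,v')$ for all orthogonal matrices $O$.
\item[$(\mathcal H_3)$:] $\lambda(x,v)=\Lambda(\theta)$, where $\Lambda$ lies between two positive constants, its restrictions to $[-1,0)$ and $(0,1]$ have $C^2$ extensions to the closed intervals, and $\Lambda'(1)\neq\Lambda(1)$.
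\item[$(\mathcal H_4)$:] The invariant law $\mu_0$ of the jump process on $\B$ with rate $\Lambda(e_1\cdot v)$ and kernel $Q(e_1,v,\cdot)$ satisfies $\int\theta\,\dd\mu_0<0$.
\end{itemize}
The uniform laws on the ball and on the sphere correspond to $\sigma=1$ and $\sigma=0$. The rate may jump at $\theta=0$. Assumption $(\mathcal H_4)$ says that a distant bacterium drifts towards the origin, whether the bias comes from the rate or from the kernel. We set
\[
n=\frac{d-1}2+\sigma,\qquad \bg=d-1+\sigma,\qquad \alpha_c=\inf_{0<\theta\leq1}\frac{\Lambda(\theta)}{\theta}.
\]
For $0\leq\beta\leq\alpha_c$ let $D_\beta=\Lambda(\theta)-\beta\theta$ and $G_\beta=\Lambda(\theta)/D_\beta$. Consider on $C(\B)$ the operators
\[
M_\beta\zeta(v)=\int q(e_1,v,w)(G_\beta\zeta)(w)\,\nu(\dd w),\qquad
N_\beta\zeta(v)=\int q(e_1,w,v)(G_\beta\zeta)(w)\,\nu(\dd w).
\]
The first is the analogue of the operator in the one-dimensional condition $(\mathcal A_4)$ of \cite{Fet}. Let $\Phi(\beta)$ be their common spectral radius, and $\psi_\beta$, $\phi_\beta$ their respective positive eigenfunctions. If $G_{\alpha_c}\notin L^1(\nu)$ we put $\Phi(\alpha_c)=\infty$. Define
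\[
\alpha=\sup\{\beta\leq\alpha_c:\ \Phi(\beta)\leq1\}.
\]
Thus $\alpha$ is the positive root of $\Phi=1$ if $\Phi(\alpha_c)\geq1$, and $\alpha=\alpha_c$ otherwise. We omit the index $\beta$ when $\beta=\alpha$. Put $g=\phi/D$ and $h=G\psi$, normalized by $\int\phi h\,\dd\nu=1$. When $\Phi(\alpha)=1$ and $\int D^{-2}\dd\nu<\infty$, define
\begin{equation}\label{gamma0}
\gamma_0=d-1-\frac{\int g\,Ah\,\dd\nu}{\int\theta\,gh\,\dd\nu},\qquad\text{where } A=(|v|^2e_1-\theta v)\cdot\nabla_v .
\end{equation}

\begin{Theo}\label{main}
Assume $(\mathcal H_1)$--$(\mathcal H_4)$. The process has a unique invariant probability measure $\pi=f(x,v)\,\dd x\,\nu(\dd v)$, and $\rho(x)=\int f(x,v)\nu(\dd v)$ satisfies $\log\rho(x)\sim-\alpha|x|$. In each of the two cases below there are $C_*\in(0,\infty)$ and a probability measure $\mu$ such that
\[
\rho(x)\underset{|x|\to\infty}{\sim}C_*\,|x|^{-\gamma}\ee^{-\alpha|x|},\qquad
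\frac{f(re_1,v)}{\rho(re_1)}\,\nu(\dd v)\underset{r\to\infty}{\longrightarrow}\mu\quad\text{weakly}.
\]
\begin{itemize}
\item[(i)] \emph{Fluid phase.} Either $\Phi(\alpha_c)>1$, or $\Phi(\alpha_c)=1$, $n>2$ and $\gamma_0<\bg-1$. Then $\gamma=\gamma_0$ and $\mu$ is proportional to $g\nu$.
\item[(ii)] \emph{Condensed phase.} $\Phi(\alpha_c)<1$. Then $\alpha=\Lambda(1)$, $\gamma=\bg$, and $\mu$ is proportional to
\[
\delta_{e_1}+\frac{\Lambda(1)}{D}\,(1-N)^{-1}\big[q(e_1,e_1,\cdot)\big]\,\nu .
\]
\end{itemize}
\end{Theo}

The version of $f$ is fixed in Section \ref{sdesc}. In particular $\int\ee^{\beta|x|}\dd\pi$ is finite for $\beta<\alpha$ and infinite for $\beta>\alpha$. In the critical cases not covered by (i), we do not obtain the prefactor.

The second theorem gives the convergence in $L^2(\pi)$ and explains the names of the phases. Let $P_t$ be the semigroup. For the stationary process indexed by $\RR$, number the tumbles before time $0$ backwards, and let $\mathcal N_R$ be the number of the first one that takes place in $\{|x|<R\}$.

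\begin{Theo}\label{second}
In cases (i) and (ii) of Theorem \ref{main}, there are $C,c>0$ such that
\[
\|P_tF-\pi(F)\|_{L^2(\pi)}\leq C\ee^{-ct}\|F\|_{L^2(\pi)}\qquad\text{for all }F\in L^2(\pi),\ t\geq0 .
\]
Moreover, for $R$ large enough and $|x|\to\infty$, $\EE[\mathcal N_R\mid X_0=x]$ is of order $|x|$ in case (i) and stays bounded in case (ii).
\end{Theo}

For the model of \cite{CRS,MW}, where $\nu$ is uniform on $\B$, $q=1$ and $\Lambda=1+\chi\,\mathrm{sign}$, these theorems cover all $d\geq2$ and all $\chi\in(0,1)$. We prove in Theorem \ref{sign} that $\gamma=\frac{d-1}{2}\big(1+\Phi'(0)/\Phi'(\alpha)\big)$ in the fluid phase, and that the condensed phase, where $\gamma=d$, exists exactly when $d\geq4$.

\bigskip
Section \ref{sprel} reduces the problem to an integral equation with a maximum principle. In Section \ref{smain} we prove Theorem \ref{main} by separating short runs, which are expanded in powers of $1/r$, from long runs, which are computed directly. Section \ref{sL2} deduces Theorem \ref{second} by time reversal, and Section \ref{ssign} treats the standard model. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\leq a\leq Cb$.

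\section{Preliminaries}\label{sprel}

\subsection{About the eigenvalue problem}

When $G_\beta\in L^1(\nu)$, the operators $M_\beta$ and $N_\beta$ have continuous positive kernels with respect to the finite measure $G_\beta\nu$, and are adjoint for this measure. By the Krein--Rutman theorem, applied on the support of $\nu$, $\Phi(\beta)$ is a simple eigenvalue of both, with positive eigenfunctions. The eigenvalue equations extend these to $C^2$ functions on $\B$.

By uniqueness the eigenfunctions are \emph{invariant}, that is, unchanged by the orthogonal maps fixing $e_1$. We regard an invariant function $\zeta$ as a function on $E$ by setting $\zeta(x,v)=\zeta(Ov)$, where $O\omega=e_1$. If $\zeta$ is $C^1$, differentiation gives $v\cdot\nabla_x\zeta=r^{-1}A\zeta$. Note that $A\theta=|v|^2-\theta^2$ and $A|v|=0$.

\begin{Lemm}\label{spec}
\begin{itemize}
\item[(a)] $\Phi$ is convex, $\Phi(\beta)\to\Phi(\alpha_c)$ as $\beta\uparrow\alpha_c$, $\alpha>0$, and $\Phi<1$ on $(0,\alpha)$.
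\item[(b)] If $\Phi(\alpha)=1$ and $\int D^{-2}\dd\nu<\infty$, then $m:=\int\theta gh\,\dd\nu=\Phi'(\alpha-)>0$.
\item[(c)] If $\Phi(\alpha_c)<\infty$, then $\alpha_c=\Lambda(1)$, $D_{\alpha_c}\asymp1-\theta$, and $D_{\alpha_c}=D_*(1-\theta)+O((1-\theta)^2)$ with $D_*>0$. Moreover $\nu(1-\theta\leq\varepsilon)\asymp\varepsilon^n$ for $\varepsilon\leq1$. Hence $\int D_{\alpha_c}^{-k}\dd\nu<\infty$ if and only if $k<n$, and in particular $n>1$.
\end{itemize}
\end{Lemm}

\begin{proof}
Since $G_\beta$ is log-convex in $\beta$, so are $M_\beta^k1$ and $\Phi=\lim(M_\beta^k1)^{1/k}$. If $G_{\alpha_c}$ is integrable, then $M_\beta\to M_{\alpha_c}$ in norm. Otherwise $\Phi(\beta)\geq(\min q)\int G_\beta\dd\nu\to\infty$. Perturbation of a simple eigenvalue \cite{Kato} gives, for $\beta<\alpha_c$,
\[
\frac{\Phi'(\beta)}{\Phi(\beta)}=\frac{\int\theta D_\beta^{-1}G_\beta\phi_\beta\psi_\beta\,\dd\nu}{\int G_\beta\phi_\beta\psi_\beta\,\dd\nu}.
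\]
At $\beta=0$ we have $\Phi=1$, $\psi_0$ is constant and $\mu_0$ is proportional to $\phi_0\nu/\Lambda$. So $\Phi'(0)<0$ by $(\mathcal H_4)$, and (a) follows. Letting $\beta\uparrow\alpha$ and using convexity gives (b).

The function $D_{\alpha_c}$ is Lipschitz on $(0,1]$ and vanishes somewhere there. The density of $\theta$ under $\nu$ is locally bounded below on $(-1,1)$, so a zero in $(0,1)$ would make $G_{\alpha_c}$ non-integrable. Thus in (c) the only zero is $\theta=1$, and $D_*=\Lambda(1)-\Lambda'(1)$ is positive by $(\mathcal H_3)$. Finally $1-\theta\asymp(1-|v|)+(1-e_1\cdot v/|v|)$, and the two terms are independent, with small-value exponents $\sigma$ and $(d-1)/2$.
\end{proof}

\subsection{About ergodicity}

We use Harris' theorem in the form of \cite{HM}. Suppose that $H\geq1$, that $LH\leq-cH+C$, and that each sublevel set of $H$ is small, meaning that $P_{t_0}(z,\cdot)$ dominates a fixed nonzero measure on this set for some $t_0>0$. Then there is a unique invariant probability measure $\pi$, and $|P_tF-\pi(F)|\leq C'\ee^{-c't}H$ whenever $|F|\leq H$. The next statement follows the method of \cite{Fet,EY1}, with a Lyapunov function that reaches every exponent below $\alpha$.

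\begin{Prop}\label{erg}
The process has a unique invariant probability measure $\pi$. For $0<\beta<\alpha$ there are $C,c>0$ such that $|P_tF-\pi(F)|\leq C\ee^{-ct}\ee^{\beta r}$ whenever $|F|\leq\ee^{\beta r}$.
\end{Prop}

\begin{proof}
The function $h_\beta=G_\beta\psi_\beta$ is positive and Lipschitz, because $G_\beta$ is continuous at $\theta=0$. For $r\geq1$,
\[
L(\ee^{\beta r}h_\beta)=\ee^{\beta r}\big[(\Phi(\beta)-1)\Lambda\psi_\beta+O(1/r)\big].
\]
Cutting off near the origin and adding $1$ gives $H\asymp\ee^{\beta r}$ with $LH\leq-cH+C$.

To see that bounded sets are small, take $T$ large and $|X_0|\leq T/4-2$. Keep only the paths on $[0,3T]$ that jump exactly once in each of $[0,1]$, $[T,T+1]$, $[2T,2T+1]$, $[3T-1,3T]$ and nowhere else, and whose three middle runs have speeds at least $0.99$. The density of such paths with respect to the jump times and $\nu^{\otimes4}$ is bounded below. Under this reference measure, given the times and speeds, the middle runs are independent isotropic vectors with lengths in $[0.9T,1.1T]$. The sum of two of them has a density bounded below on $\{0.3T\leq|y|\leq1.7T\}$, so the sum of the three has a density bounded below on $\{|y|\leq T/2\}$. Hence $P_{3T}(z,\cdot)\geq c\one_{|y|\leq T/4}\,\dd y\,\nu(\dd v)$.
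\end{proof}

\subsection{Description of the invariant measure}\label{sdesc}

Along the backward ray from $(x,w)$, let $r_t=|x-tw|$ and $\theta_t=w\cdot(x-tw)/r_t$. Then
\begin{equation}\label{ray}
\dot r_t=-\theta_t,\qquad \dot\theta_t=-\frac{(|w|^2-\theta_0^2)\,r_0^2}{r_t^3}\leq0 .
\end{equation}
For $0\leq\beta\leq\alpha_c$ put $I_t=\int_0^tD_\beta(\theta_\tau)\dd\tau$, and define
\begin{align*}
\cR_\beta F(x,w)&=\int_0^\infty\ee^{-I_t}F(x-tw,w)\,\dd t,\\
K_\beta F(x,v)&=\int\lambda(x,w)q(\omega,w,v)\,\cR_\beta F(x,w)\,\nu(\dd w).
\end{align*}
By \eqref{ray}, $\cR_\beta(\ee^{\beta r}F)=\ee^{\beta r}\cR_0F$, and likewise for $K_\beta$. The operator $K_0$ preserves integrals with respect to $\dd x\,\nu(\dd v)$.

Let $\bar\nu$ be the law of $|v|$ under $\nu$. In the variables $y=x-tw$, $s=|w|$,
\begin{equation}\label{polar}
\dd t\,\nu(\dd w)=\frac{\dd y\;\bar\nu(\dd s)}{|\mathcal S^{d-1}|\,s\,|x-y|^{d-1}},\qquad t=\frac{|x-y|}{s},\qquad w=s\,\frac{x-y}{|x-y|}.
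\end{equation}
Therefore there are kernels $\Gamma_\pm(y)=|y|^{1-d}\ee^{-c_\pm|y|}$, $c_\pm>0$, such that, for $F\geq0$ depending only on the position,
\begin{equation}\label{conv}
c\,F*\Gamma_-\leq\int\cR_0F(\cdot,w)\,\nu(\dd w)\leq C\,F*\Gamma_+ .
\end{equation}

Let $\Sigma(\dd x,\dd v)=\int_w\pi(\dd x,\dd w)\lambda(x,w)Q(x,w,\dd v)$. Decomposing the stationary process at its last jump gives
\[
\pi(F)=\int\Sigma(\dd x,\dd v)\int_0^\infty\ee^{-\int_0^t\lambda(x+\tau v,v)\dd\tau}F(x+tv,v)\,\dd t .
\]
So the spatial marginal satisfies $c\,\pi_X*\Gamma_-\leq\pi_X\leq C\,\pi_X*\Gamma_+$. By Young's inequality some convolution power of $\Gamma_+$ is bounded. Hence $\pi_X$ has a density that is bounded, and locally bounded below.

It follows that $\Sigma$ has a density $S$, continuous in $v$, that $\pi$ has the density $f=\cR_0S$, and that $S(x,\cdot)=K_0S(x,\cdot)$ for almost every $x$. By \eqref{polar}, changing $S$ on a null set of positions does not affect $K_0S$. We replace $S$ by $K_0S$ and \emph{define} $f=\cR_0S$. Then $S=K_0S$ everywhere, $S\asymp\rho$, and $S(x,\cdot)$ is Lipschitz with constant $C\rho(x)$. By uniqueness of $\pi$, $S$ is rotation-invariant for $x\neq0$.

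Our unknown is $u=\ee^{\alpha r}S$. It is locally bounded above and below, and
\begin{equation}\label{equ}
u=Ku,\qquad \ee^{\alpha r}f=\cR u,\qquad u\asymp\ee^{\alpha r}\rho .
\end{equation}

\begin{Lemm}[Maximum principle]\label{max}
Let $R>0$. Let $\Delta$ be a function on $E$ such that $K|\Delta|<\infty$ and $\ee^{-\alpha r}\Delta_+$ is integrable for $\dd x\,\nu(\dd v)$. If $\Delta\leq0$ on $\{r<R\}$ and $\Delta\leq K\Delta$ on $\{r\geq R\}$, then $\Delta\leq0$ on $E$.
\end{Lemm}

\begin{proof}
The function $F=\ee^{-\alpha r}\Delta_+$ satisfies $F\leq K_0F$ everywhere. Both sides have the same integral, so equality holds almost everywhere. Let $\bar F=\int\cR_0F\,\dd\nu$, so that $K_0F\asymp\bar F$. Then $F\leq C\bar F$ everywhere and $F\geq c\bar F$ almost everywhere. Thus $\bar F$ vanishes almost everywhere on $\{r<R\}$, and by \eqref{conv} $\bar F\geq c\bar F*\Gamma_-$ almost everywhere. This forces $\bar F=0$ almost everywhere. Finally $F\leq C\bar F\leq C\bar F*\Gamma_+=0$.
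\end{proof}

\section{Main result}\label{smain}

\subsection{Short runs and long runs}

Write $\cR_\beta=\cR'_\beta+\cR''_\beta$ and $K_\beta=K'_\beta+K''_\beta$, according to whether $t\leq r/2$ or $t>r/2$. Assume $\Phi(\beta)<\infty$. Then either $\beta<\alpha_c$ and $D_\beta\asymp1$, or $\beta=\alpha_c$ and $D_\beta\asymp1-\theta$. Since $\theta_t$ is non-increasing, in both cases
\begin{equation}\label{basic}
I_t\geq c\,D_\beta(\theta_0)\,t,\qquad |w|^2-\theta_0^2\leq C D_\beta(\theta_0).
\end{equation}
By dominated convergence, for every continuous invariant $\zeta$ and every $p\in\RR$, as $r\to\infty$,
\begin{equation}\label{zero}
r^p\,\cR'_\beta(r^{-p}\zeta)(re_1,\cdot)\to\zeta/D_\beta\ \text{ in }L^1(\nu),\qquad r^pK'_\beta(r^{-p}\zeta)\to N_\beta\zeta\ \text{ uniformly}.
\end{equation}

The next order contains a term due to the jump of $\Lambda$. Let $\Lambda_\pm=\Lambda(0\pm)$. Let $c_d$ be the density at $0$ of one coordinate of a uniform point of $\mathcal S^{d-1}$. Put $\varsigma=c_d\int s\,\varsigma_s\,\bar\nu(\dd s)$, where $\varsigma_s$ is the uniform law on $\{w\perp e_1,\ |w|=s\}$. For $F$ Lipschitz on each half-ball, let $[F]=F|_{\theta=0+}-F|_{\theta=0-}$, and let $AF$ be the derivative taken off $\{\theta=0\}$. The divergence theorem on each half-sphere gives
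\begin{equation}\label{ipp}
\int AF\,\dd\nu+\int[F]\,\dd\varsigma=(d-1)\int\theta F\,\dd\nu .
\end{equation}

\begin{Lemm}\label{short}
Assume $\int D^{-2-\delta}\dd\nu<\infty$ for some $\delta\in(0,1)$. Let $\zeta$ be invariant and $C^2$, let $g_\zeta=\zeta/D$, and let $p\in\RR$. Then, uniformly in $v$,
\[
K'(r^{-p}\zeta)=r^{-p}\big(N\zeta+r^{-1}\mathcal E_p\zeta+O(r^{-1-\delta})\big),
\]
where
\[
\mathcal E_p\zeta(v)=\int q(e_1,w,v)\,G\,(p\theta g_\zeta-Ag_\zeta)\,\nu(\dd w)-\int q(e_1,w,v)\,[g_\zeta]\,\varsigma(\dd w).
\]
\end{Lemm}

\begin{proof}
By \eqref{basic}, $|AD|\leq CD$, so the first integrand is $O(D^{-2})$. Fix $x=re_1$ and $w$ with $\theta\neq0$, write $D=D(\theta)$, and let $t\leq r/2$. We have
\[
(r_t/r)^{-p}\zeta(x-tw,w)=\zeta+\frac tr(p\theta\zeta-A\zeta)+O(t^2/r^2).
\]
As long as $\theta_t$ has not changed sign, \eqref{ray} and \eqref{basic} give
\[
I_t=Dt-\frac{t^2}{2r}AD+O(Dt^3/r^2).
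\]
Using $I_t\geq cDt$, and absorbing powers of $Dt$ in the exponential, we find that the integrand of $r^p\cR'(r^{-p}\zeta)$ equals
\begin{equation}\label{taylor}
\ee^{-Dt}\Big[\zeta+\frac tr(p\theta\zeta-A\zeta)+\frac{t^2}{2r}\,\zeta\,AD\Big]
\end{equation}
up to $O((t/r)^{1+\delta}\ee^{-cDt})$. For $t>r/2$, \eqref{taylor} is itself of the size of this error. Integration over $t\in(0,\infty)$ yields
\[
g_\zeta+\frac{p\theta g_\zeta-Ag_\zeta}{rD}+O(r^{-1-\delta}D^{-2-\delta}).
\]

A change of sign occurs only if $\theta>0$, at time $t_0=r\theta/|w|^2$. If $t_0<t\leq r/2$, then $|\theta_\tau|\leq2t/r$ for all $\tau\leq t$, and $\theta<1/2$. Up to $O(\ee^{-ct}/r)$, the true integrand is then $\zeta\ee^{-\Lambda_+t_0-\Lambda_-(t-t_0)}$, while \eqref{taylor} is $\zeta\ee^{-\Lambda_+t}$. For $\theta>0$ we must therefore add
\[
\Big(\frac1{\Lambda_-}-\frac1{\Lambda_+}\Big)\zeta\,\ee^{-\Lambda_+t_0}+O(\ee^{-ct_0}/r).
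\]
This is also valid if $t_0\geq r/2$, since the first term is then absorbed by the second. Laplace's method in the variable $\theta/|w|$ gives, for Lipschitz $F$ and $b>0$,
\[
\int_{\theta>0}F\,\ee^{-bt_0}\dd\nu=\frac1{br}\int F\,\dd\varsigma+O(r^{-2}).
\]
Integrating the two contributions against $\Lambda(\theta)q(e_1,w,v)\nu(\dd w)$ proves the lemma.
\end{proof}

\begin{Lemm}\label{long}
Let $p\in\RR$.
\begin{itemize}
\item[(a)] If $\beta<\alpha_c$, then $\cR_\beta\br^{-p}\leq C\br^{-p}$ and $\cR''_\beta\br^{-p}\leq C\ee^{-cr}$.
\item[(b)] If $\alpha=\alpha_c$, then for $r\geq2$ and $R\geq0$, with $C$ independent of $R$,
\[
K''\big(\br^{-p}\one_{r\geq R}\big)\leq Cr^{1-n-p}+Cr^{-\bg}\int_0^{r/2}\langle j\rangle^{\frac{d-1}2-p}\,\one_{j\geq R}\,\dd j .
\]
Moreover $K\one_{r<R}\leq C_R\br^{-\bg}$ on $E$.
\end{itemize}
\end{Lemm}

\begin{proof}
Part (a) follows from $I_t\geq ct$ and $|r_t-r|\leq t$.

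For (b), take $x=re_1$ and $y=x-tw$. By \eqref{ray},
\begin{equation}\label{cost}
I_t\geq c\int_0^t(1-\theta_\tau)\dd\tau=c\,(t-r+|y|).
\end{equation}
So the times $t>4r$ contribute $O(\ee^{-cr})$. If $r/2<t\leq4r$ and $|y|>r/2$, then $|y|\asymp r$. Since $\int\ee^{-cDt}\dd\nu\leq Ct^{-n}$ by Lemma \ref{spec}, these runs contribute $O(r^{1-n-p})$.

Now let $|y|\leq r/2$, and use the variables \eqref{polar}. We have $|x-y|\geq r-y_1\geq r/2$, so \eqref{cost} gives
\begin{equation}\label{cost2}
I_t\geq c\,r(1-s)+c\,(|y|-y_1).
\end{equation}
By $(\mathcal H_1)$, $\int s^{-1}\ee^{-cr(1-s)}\bar\nu(\dd s)\leq Cr^{-\sigma}$. The kernel of $K$ in the variable $y$ is thus at most $Cr^{-\bg}\ee^{-c(|y|-y_1)}$. The integral of $\ee^{-c(|y|-y_1)}$ over the sphere $\{|y|=j\}$ is at most $C\langle j\rangle^{(d-1)/2}$. This gives the first bound, and the second one for $r\geq\max(2R,2)$. For smaller $r$, use $K1\leq C\int D^{-1}\dd\nu<\infty$.
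\end{proof}

For $0<\beta<\alpha$ and $p\in\RR$, let $\tilde U_{\beta,p}=\ee^{(\alpha-\beta)r}\br^{-p}\phi_\beta$. By \eqref{zero}, Lemma \ref{long}(a) and $\Phi(\beta)<1$, there is $\kappa<1$ such that
\begin{equation}\label{strict}
K\tilde U_{\beta,p}\leq\kappa\,\tilde U_{\beta,p}\ \text{ for large }r,\qquad \cR\tilde U_{\beta,p}\leq C\tilde U_{\beta,p}\ \text{ on }E .
\end{equation}

\subsection{The fluid phase}

Here we are in case (i), and $\gamma=\gamma_0$. Choose $\delta\in(0,1)$, and if $\alpha=\alpha_c$ take it so small that $2+\delta<n$ and $\gamma+2\delta<\bg-1$. Then $\int D^{-2-\delta}\dd\nu<\infty$. Since $\bg-\frac{d-1}2=n$, Lemma \ref{long} gives, for large $r$,
\begin{equation}\label{negl}
K''\br^{-p}\leq Cr^{-p-1-\delta}\qquad\text{for }\gamma\leq p\leq\gamma+\delta/2 .
\end{equation}

\begin{Prop}\label{twosided}
We have $u\asymp\br^{-\gamma}$. There are $R_0$ and a function $U^+\asymp\br^{-\gamma}$ such that $U^+\sim r^{-\gamma}\phi$ at infinity and $KU^+\leq U^+$ on $\{r\geq R_0\}$.
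\end{Prop}

\begin{proof}
We have $\int q(e_1,w,v)h(v)\nu(\dd v)=\psi(w)$. Also $h$ is continuous across $\{\theta=0\}$, where it equals $\psi$. Hence
\[
\int h\,\mathcal E_p\phi\,\dd\nu=\int h(p\theta g-Ag)\,\dd\nu-\int h[g]\,\dd\varsigma .
\]
Apply \eqref{ipp} to $gh$. If $\alpha=\alpha_c$, this is justified by cutting off $\{1-\theta\leq\varepsilon\}$: both $gh$ and $A(gh)$ are $O(D^{-2})$, and $A$ applied to the cutoff is bounded uniformly in $\varepsilon$. We get
\[
\int h\,\mathcal E_p\phi\,\dd\nu=(p-d+1)\,m+\int g\,Ah\,\dd\nu=m(p-\gamma).
\]
By the Fredholm alternative, there is $\zeta_p$ with
\[
(1-N)\zeta_p=\mathcal E_p\phi-m(p-\gamma)\phi .
\]
We may average it to make it invariant, and the equation shows that it is $C^2$.

Let $U_p=r^{-p}\phi+r^{-p-1}\zeta_p$ outside a large ball and $U_p=1$ inside, so that $U_p\asymp\br^{-p}$. Lemma \ref{short} and \eqref{negl} give, for $\gamma\leq p\leq\gamma+\delta/2$,
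\[
KU_p-U_p=m(p-\gamma)\,r^{-p-1}\phi+O(r^{-p-1-\delta}).
\]
Put $U^\pm=U_\gamma\mp\varepsilon_0U_{\gamma+\delta/2}$, with $\varepsilon_0>0$ so small that $U^\pm\asymp\br^{-\gamma}$. Since $m>0$, there is $R_0$ such that $KU^+\leq U^+$ and $KU^-\geq U^-$ on $\{r\geq R_0\}$. On $\{r<R_0\}$ we have $cU^-\leq u\leq CU^+$. Lemma \ref{max}, applied to $u-CU^+$ and to $cU^--u$, extends these bounds to $E$.
\end{proof}

From \eqref{basic} and \eqref{negl} we also obtain, for large $r$ and $1\leq T\leq r$:
\begin{equation}\label{tail}
\text{the times }t\geq T\text{ contribute at most }Cr^{-\gamma}T^{-1-\delta}\text{ to }Ku .
\end{equation}

\begin{Lemm}\label{flat}
For each $b>0$, the oscillation of $r^\gamma u/\phi$ on $\{R-b\leq r\leq R\}$ tends to $0$ as $R\to\infty$.
\end{Lemm}

\begin{proof}
Let $R_k\to\infty$. For $\xi\in\RR$ put $u_k(\xi,v)=R_k^\gamma\,u((R_k+\xi)e_1,v)\one_{|\xi|\leq R_k/2}$. These functions are uniformly bounded, and uniformly Lipschitz in $v$. Define
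\[
\bar KF(\xi,v)=\int\Lambda(\theta)q(e_1,w,v)\int_0^\infty\ee^{-Dt}F(\xi-t\theta,w)\,\dd t\,\nu(\dd w).
\]
We claim that $u_k-\bar Ku_k\to0$ locally uniformly. Compare $\bar Ku_k$ with $R_k^\gamma Ku$. By \eqref{tail}, the times $t>T$ contribute little to both when $T$ is large. For fixed $T$, so do the velocities with $|\theta|<\varepsilon$ when $\varepsilon$ is small. For $t\leq T$ and $|\theta|\geq\varepsilon$ we have $I_t=Dt+o(1)$. Also $u(x-tw,w)=u(r_te_1,w)(1+o(1))$, by rotation invariance and Lipschitz continuity in the velocity. Finally $t\mapsto r_t$ is $C^1$-close to $t\mapsto r-t\theta$. A change of variable in $t$ proves the claim.

For each $w$ with $\theta\neq0$, the inner integral in $\bar K$ is a convolution in $\xi$ with a function of $L^1$ norm $1/D$. So $\bar K$ maps bounded sets to uniformly equicontinuous sets. A subsequence of $u_k$ therefore converges locally uniformly to a bounded uniformly continuous $u_\infty$ with $u_\infty=\bar Ku_\infty$. It remains to show that $z=u_\infty/\phi$ is constant. We use the argument of Choquet and Deny \cite{CD}.

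The function $z$ is harmonic for the Markov kernel $\bar K(\phi\,\cdot)/\phi$, which commutes with translations in $\xi$. Fix $a\in\RR$, and let $\mathfrak m$ be the supremum of $z(\xi+a,v)-z(\xi,v)$ over $\RR\times\operatorname{supp}\nu$. By Ascoli's theorem, some limit $\tilde z$ of translates of $z$ is bounded and harmonic, and its increment $\tilde z(\xi+a,v)-\tilde z(\xi,v)$ has maximum $\mathfrak m$. The set where this maximum is attained is closed. With any point $(\xi,v)$, it contains all the points $(\xi-t\theta(w),w)$, $t\geq0$, $w\in\operatorname{supp}\nu$. So it is the whole of $\RR\times\operatorname{supp}\nu$, and boundedness gives $\mathfrak m=0$. As $a$ is arbitrary, $u_\infty$ does not depend on $\xi$. Then $u_\infty=Nu_\infty$, so $u_\infty$ is a multiple of $\phi$.
\end{proof}

\begin{Prop}\label{fluid}
There is $\ell\in(0,\infty)$ such that $r^\gamma u\to\ell\phi$ uniformly in $v$, and $r^\gamma\ee^{\alpha r}f(re_1,\cdot)\to\ell g$ in $L^1(\nu)$.
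\end{Prop}

\begin{proof}
Let $\ell=\liminf_{r\to\infty}\min_v r^\gamma u/\phi$, which is positive and finite by Proposition \ref{twosided}. Enlarge $R_0$ so that \eqref{tail} holds for $r\geq R_0$, as well as \eqref{strict} for $\tilde U=\tilde U_{\alpha/2,\gamma}$. For integers $j\geq R_0$ set
\[
W_j=\min\big(U^+,\ c_0\,\ee^{-\alpha j/2}\tilde U\big),
\]
where $c_0$, independent of $j$, is so small that the second term is the minimum on $\{j\leq r<j+1\}$. Then
\[
W_j-KW_j\geq c\,r^{-\gamma}\one_{j\leq r<j+1}\qquad\text{on }\{r\geq R_0\}.
\]

Fix $\varepsilon>0$ and $b\geq2$. By Lemma \ref{flat}, there is an integer $R\geq R_0+b$ such that $u\leq(\ell+\varepsilon)U^+$ on $\{R-b\leq r<R\}$. By \eqref{tail}, for $j\geq R$ and $j\leq r<j+1$,
\[
K(u\one_{r<R-b})\leq Cr^{-\gamma}(j-R+b)^{-1-\delta}.
\]
Hence, for a constant $C_1$ independent of $b$ and $R$, the function $W=C_1\sum_{j\geq R}(j-R+b)^{-1-\delta}W_j$ satisfies
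\[
W-KW\geq K(u\one_{r<R-b})\ \text{ on }\{r\geq R\},\qquad 0\leq W\leq Cb^{-\delta}U^+ .
\]
So $\Delta=(u-(\ell+\varepsilon)U^+)\one_{r\geq R-b}-W$ is nonpositive on $\{r<R\}$, and $\Delta\leq K\Delta$ on $\{r\geq R\}$. Lemma \ref{max} gives $u\leq(\ell+\varepsilon+Cb^{-\delta})U^+$ for $r\geq R$. Letting $\varepsilon\to0$ and $b\to\infty$ proves the first claim. The second follows from $\ee^{\alpha r}f=\cR'u+\cR''u$, from \eqref{zero}, and from $\int\cR''u\,\dd\nu\asymp K''u=o(r^{-\gamma})$.
\end{proof}

\subsection{The condensed phase}

We first compute the effect of one run that starts near the origin. When $\alpha=\alpha_c$, put
\[
\mathcal I(y)=\int_0^\infty D\Big(e_1\cdot\frac{y+le_1}{|y+le_1|}\Big)\dd l,\qquad
a_R=\frac{c_\nu\,\Gamma(1+\sigma)}{|\mathcal S^{d-1}|\,D_*^\sigma}\int_{|y|<R}u(y,e_1)\,\ee^{-\mathcal I(y)}\dd y,
\]
where $\Gamma$ is Euler's function. The integrand of $\mathcal I$ is $O(l^{-2})$, so $0<a_R<\infty$.

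\begin{Lemm}\label{onerun}
If $\alpha=\alpha_c$, then for each $R>0$ the measure $r^{\bg}\,\cR(u\one_{r<R})(re_1,w)\,\nu(\dd w)$ converges weakly to $a_R\delta_{e_1}$ as $r\to\infty$.
\end{Lemm}

\begin{proof}
Use \eqref{polar} with $x=re_1$ and $|y|<R$. Write $\hat w=(x-y)/|x-y|$, which tends to $e_1$, and $s=1-z/r$. Then
\[
I_t=\frac1s\int_0^{|x-y|}D(s\,k_l)\,\dd l,\qquad k_l=\hat w\cdot\frac{y+l\hat w}{|y+l\hat w|},
\]
and $1-k_l\leq C_R\,l^{-2}$. By Lemma \ref{spec}(c), the range $l\geq l_0$ contributes $D_*z+O(1/l_0)+o(1)$. Dominated convergence applies to the range $l\leq l_0$, since $k_l$ vanishes at most once. So $I_t\to D_*z+\mathcal I(y)$, locally uniformly in $z$. Moreover $u(y,s\hat w)\to u(y,e_1)$.

By \eqref{cost2} we have $I_t\geq cz$, which provides domination and shows that large values of $z$ are negligible. Finally $(\mathcal H_1)$ gives
\[
r^\sigma\int\ee^{-D_*r(1-s)}\,\bar\nu(\dd s)\to c_\nu\,\Gamma(1+\sigma)D_*^{-\sigma}.
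\]
Together with the factor $|x-y|^{1-d}\sim r^{1-d}$ in \eqref{polar}, this proves the lemma.
\end{proof}

\begin{Prop}\label{cond}
Assume $\Phi(\alpha_c)<1$. Then $a=\lim_{R\to\infty}a_R$ is finite. With $u_\infty=a\Lambda(1)(1-N)^{-1}[q(e_1,e_1,\cdot)]$, we have
\[
r^{\bg}u\to u_\infty\ \text{ uniformly},\qquad r^{\bg}\ee^{\alpha r}f(re_1,v)\,\nu(\dd v)\to a\,\delta_{e_1}+\frac{u_\infty}{D}\,\nu\ \text{ weakly}.
\]
\end{Prop}

\begin{proof}
Since $\bg-\frac{d-1}{2}=n>1$, Lemma \ref{long}(b) gives
\begin{equation}\label{far}
K''\big(r^{-\bg}\one_{r\geq R}\big)\leq CR^{1-n}r^{-\bg}\qquad\text{for }r\geq R\geq2 .
\end{equation}
Let $W=r^{-\bg}\phi\,\one_{r\geq R}$. By \eqref{zero} and \eqref{far}, we can fix $R$ and $\kappa<1$ such that $KW\leq\kappa W$ on $\{r\geq R\}$. On this set we also have $K\one_{r<R}\leq C_RW$. So $U=\one_{r<R}+C_R(1-\kappa)^{-1}W$ satisfies $KU\leq U$ there, and Lemma \ref{max} gives $u\leq C\br^{-\bg}$.

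By this bound and \eqref{far}, the runs starting in $\{|y|\geq R\}$ contribute at most $CR^{1-n}r^{-\bg}$ to $K''u$, for every $R\geq2$. With Lemma \ref{onerun}, this shows that $a<\infty$ and that
\begin{equation}\label{atom}
r^{\bg}\,\cR''u(re_1,w)\,\nu(\dd w)\to a\,\delta_{e_1}.
\end{equation}
Consequently $r^{\bg}K''u\to a\Lambda(1)q(e_1,e_1,\cdot)=u_\infty-Nu_\infty$ uniformly. By \eqref{zero},
\[
u-r^{-\bg}u_\infty=K'\big(u-r^{-\bg}u_\infty\big)+o(r^{-\bg}).
\]
Let $\varepsilon_*=\limsup_{r\to\infty}\sup_v|r^{\bg}u-u_\infty|/\phi$, which is finite. The last identity and \eqref{zero} give $\varepsilon_*\leq\Phi(\alpha_c)\,\varepsilon_*$, so $\varepsilon_*=0$. The limit of $f$ follows from \eqref{zero} and \eqref{atom}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Existence and uniqueness are given by Proposition \ref{erg}, and cases (i) and (ii) by Propositions \ref{fluid} and \ref{cond}. It remains to show that $\log\rho\sim-\alpha r$ when $\Phi(\alpha_c)=1$. For $0<\beta<\alpha$, \eqref{strict} and Lemma \ref{max} give $u\leq C\tilde U_{\beta,0}$, that is, $\rho\leq C\ee^{-\beta r}$. In the other direction, Lemma \ref{onerun} gives $\rho\geq c\,r^{-\bg}\ee^{-\alpha r}$ for large $r$. \qed

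\section{Time reversal and convergence in $L^2(\pi)$}\label{sL2}

We now prove Theorem \ref{second}. In both cases $S\asymp\br^{-\gamma}\ee^{-\alpha r}$. Keeping only $t\leq1$ in $f=\cR_0S$ shows that $f\geq cS$.

\subsection{The reversed process}

The time reversal of the stationary process is again piecewise deterministic (see \cite{LP} for the general theory). From $(x,v)$ it follows $x-tv$, jumps at rate $S/f$, and selects the new velocity $w$ with law $\lambda(x,w)q(\omega,w,v)f(x,w)\nu(\dd w)/S(x,v)$. Indeed, along a run $\frac{\dd}{\dd t}\log f=S/f-\lambda$. So the density of a stationary path from $z_0$ to $z_t$ can be written in the two forms
\[
f(z_0)\,\ee^{-\int\lambda}\prod_{\rm jumps}\lambda q\;=\;f(z_t)\,\ee^{-\int S/f}\prod_{\rm jumps}\lambda q\,\frac{f(\text{before})}{f(\text{after})}.
\]
The semigroup $P^*_t$ of the reversed process is the adjoint of $P_t$ in $L^2(\pi)$. Its jump rate $S/f$ is bounded.

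Let $Y_k\in E$ be the state just after the $k$-th most recent tumble, and $|Y_k|$ its distance to the origin. From the description above,
\[
\EE^*_z[F(Y_1)]=\frac{\cR(uF)}{\cR u}(z),
\]
and $(Y_k)$ is a Markov chain with kernel $\hat PF=K(uF)/u$.

Take $F=\tilde U_{\alpha/2,\gamma}/u$. The tail estimates give $F\asymp\ee^{\alpha r/2}$. By \eqref{strict}, $\hat PF\leq\kappa F$ on $\{r\geq R\}$ for $R$ large, and $\hat PF\leq CF$ everywhere. By \eqref{strict} and $\cR u\geq cu$, also $\EE^*_z[F(Y_1)]\leq CF(z)$. Therefore
\begin{equation}\label{back}
\sup_k\EE^*_z\big[\ee^{\alpha|Y_k|/2}\big]\leq C\ee^{\alpha r/2}.
\end{equation}

\subsection{Proof of Theorem \ref{second}}

Let $H=\ee^{\alpha r/4}$, and let $J_t$ be the number of jumps of the reversed process before time $t$. It is dominated by a Poisson variable of mean $Ct$. The position at time $t$ lies in the convex hull of the initial position and those of $Y_1,\dots,Y_{J_t+1}$. By the Cauchy--Schwarz inequality and \eqref{back},
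\[
P_t^*H\leq H+CH\sum_{k\geq1}\PP^*_z(J_t\geq k-1)^{1/2}\leq C(1+t)H .
\]
Let $|P_t-\pi|$ be the total variation of the kernel $P_t-\pi$. Proposition \ref{erg} gives $|P_t-\pi|H\leq C\ee^{-ct}H$. Also $|P_t-\pi|\leq P_t+\pi$. For any $\varphi\in L^2(\pi)$, the Cauchy--Schwarz inequality yields
\[
|P_t\varphi-\pi(\varphi)|^2\leq C\ee^{-ct}H\cdot(P_t+\pi)(\varphi^2/H).
\]
Integrating against $\pi$, we get
\[
\|P_t\varphi-\pi(\varphi)\|^2_{L^2(\pi)}\leq C\ee^{-ct}\int\frac{\varphi^2}{H}\big(P^*_tH+\pi(H)\big)\dd\pi\leq C(1+t)\ee^{-ct}\|\varphi\|_{L^2(\pi)}^2 .
\]
This proves the first claim.

We turn to $\mathcal N_R=\min\{k\geq1:|Y_k|<R\}$. Given $X_0=x$, the law of $Y_1$ is comparable to $\hat P((x,v),\cdot)$ for any $v$, because $\lambda q\asymp1$.

Consider case (i). The inequality $\hat PF\leq\kappa F$ gives $\EE[\kappa^{-\mathcal N_R}\mid X_0=x]\leq C\ee^{\alpha r/2}$. By Jensen's inequality, $\EE[\mathcal N_R\mid X_0=x]\leq C\br$. Conversely, a step from radius $r\geq R$ lowers the radius by at most $\min(t,r)$, where $t$ is the duration of the run. By \eqref{tail}, this quantity has a bounded conditional mean. Summing over the steps up to $\mathcal N_R$ gives $|x|-R\leq C\,\EE[\mathcal N_R\mid X_0=x]$.

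In case (ii), Lemma \ref{onerun} and Proposition \ref{cond} show that $K(u\one_{r<1})/u\geq c$ on $\{r\geq R\}$, for $R$ large. At each step the chain thus enters $\{r<R\}$ with probability at least $c$. So $\mathcal N_R$ has a geometric tail, uniformly in $x$. \qed

\section{The particular case of the sign response}\label{ssign}

In this section $\nu$ is uniform on $\B$, $q=1$, and $\lambda(x,v)=1+\chi\,\mathrm{sign}(x\cdot v)$ with $0<\chi<1$. Assumptions $(\mathcal H_1)$--$(\mathcal H_4)$ hold, with $\sigma=1$ and $\alpha_c=1+\chi$, and
\[
\Phi(\beta)=\int\frac{\Lambda(\theta)}{\Lambda(\theta)-\beta\theta}\,\dd\nu .
\]
The variable $\theta$ has a density proportional to $(1-\theta^2)^{(d-1)/2}$.

\begin{Theo}\label{sign}
There is $\chi_d\in(0,1]$, with $\chi_2=\chi_3=1$ and $\chi_d<1$ for $d\geq4$, such that the following holds as $|x|\to\infty$.
\begin{itemize}
\item[(a)] If $\chi\leq\chi_d$, then $\rho(x)\sim C_*|x|^{-\gamma}\ee^{-\alpha|x|}$, where $\alpha$ is the positive root of $\Phi(\alpha)=1$ and
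\[
\gamma=\frac{d-1}2\Big(1+\frac{\Phi'(0)}{\Phi'(\alpha-)}\Big)<\frac{d-1}{2}.
\]
\item[(b)] If $\chi>\chi_d$, then $\rho(x)\sim C_*|x|^{-d}\ee^{-(1+\chi)|x|}$, and the limiting velocity law is proportional to $\frac{1-\Phi(1+\chi)}{1+\chi}\,\delta_{e_1}+\nu/D$.
\end{itemize}
Theorem \ref{second} applies in both cases. Moreover $\chi_d\sim\sqrt{\pi/(2d)}$ as $d\to\infty$. For $d\in\{2,3\}$, $\gamma\to-\infty$ as $\chi\to1$.
\end{Theo}

\subsection{Proof of Theorem \ref{sign}}

Let $k=(1+\chi)/(1-\chi)$ and $\mathcal J_d=\int_{\theta>0}(1-\theta)^{-1}\dd\nu$. By symmetry of $\nu$,
\[
\Phi(\alpha_c)=\mathcal J_d+\int_{\theta>0}\frac{\dd\nu}{1+k\theta}.
\]
As $\chi$ goes from $0$ to $1$, this decreases strictly from $\int(1-\theta^2)^{-1}\dd\nu>1$ to $\mathcal J_d$. Direct integration gives
\[
\mathcal J_2=1+\frac2\pi,\qquad \mathcal J_3=\frac98,\qquad \mathcal J_4=\frac23+\frac8{9\pi}<1 .
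\]
The sequence $\mathcal J_d$ decreases, because the law of $|\theta|$ decreases stochastically with $d$. So $\Phi(\alpha_c)>1$ for all $\chi$ if $d\leq3$. If $d\geq4$, $\Phi(\alpha_c)$ crosses $1$ at a unique $\chi_d\in(0,1)$. Part (b) is now case (ii) of Theorem \ref{main}.

Let $\chi\leq\chi_d$. If $\chi=\chi_d$, then $d\geq4$ and $n=(d+1)/2>2$, so $\int D^{-2}\dd\nu<\infty$ in every case. We may take $g=1/D$ and $h=\Lambda/D$. Then $\int\theta gh\,\dd\nu=\Phi'(\alpha-)$. As $\Lambda$ is constant on each half-ball, $g\,Ah=AF$ with $F=(h^2-1)/(2\Lambda)$, and $F$ is continuous across $\{\theta=0\}$. By \eqref{ipp}, with the same cutoff as before if $\chi=\chi_d$,
\[
\int g\,Ah\,\dd\nu=\frac{d-1}2\int\frac{\theta\,(h^2-1)}{\Lambda}\,\dd\nu=\frac{d-1}2\big(\Phi'(\alpha-)-\Phi'(0)\big).
\]
Inserting this in \eqref{gamma0} gives the formula for $\gamma$. Since $\Phi'(0)<0<\Phi'(\alpha-)$, we have $\gamma_0<\frac{d-1}2<\bg-1$. Case (i) therefore applies, including at $\chi=\chi_d$.

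For the size of $\chi_d$, write
\[
\Phi(\alpha_c)-1=\int_{\theta>0}\frac{\theta\,(2k\theta-k+1)}{(1-\theta)(1+k\theta)}\,\dd\nu .
\]
Take $\chi=\tau/\sqrt d$, and let $Z$ be a standard Gaussian variable. By dominated convergence in the variable $\sqrt d\,\theta$,
\[
d\,(\Phi(\alpha_c)-1)\to\EE[2Z(Z-\tau)\one_{Z>0}]=1-\tau\sqrt{2/\pi}.
\]
Monotonicity in $\chi$ gives $\chi_d\sim\sqrt{\pi/(2d)}$.

Finally let $d\leq3$. We have $1\geq\int_{\theta>0}(1-\alpha\theta/\alpha_c)^{-1}\dd\nu$ and $\mathcal J_d>1$, so $\alpha/\alpha_c$ stays away from $1$ uniformly in $\chi$. Thus $0<\Phi'(\alpha)\leq C$. On the other hand, $\Phi'(0)=-\frac{2\chi}{1-\chi^2}\int\theta_+\dd\nu\to-\infty$ as $\chi\to1$. Hence $\gamma\to-\infty$. \qed

\subsection{Comparison with other models}

\begin{itemize}
\item For $d\geq4$ the exponent $\gamma$ is discontinuous at $\chi_d$: it jumps from a value below $(d-1)/2$ to $d$. If $\nu$ is uniform on the sphere instead, the law of $\theta$ is that of the ball in dimension $d-2$. The same proof then gives a transition exactly for $d\geq6$, with $\gamma=d-1$ in the condensed phase.

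\item A position-dependent kernel, as in \cite{Fet}, produces condensation in the physical dimensions too. Take $\nu$ uniform on $\B$, $\Lambda=1$, and $q(\omega,v,v')$ proportional to $\ee^{-b\,\omega\cdot v'}$ with $b>0$. Then $\alpha_c=1$ and
\[
\Phi(1)=\frac{\int(1-\theta)^{-1}\ee^{-b\theta}\dd\nu}{\int\ee^{-b\theta}\dd\nu}\underset{b\to\infty}{\longrightarrow}\frac12 .
\]
So for every $d\geq2$ and all large $b$, $\rho(x)\sim C_*|x|^{-d}\ee^{-|x|}$.

\item The linear response $\Lambda=1+\chi\theta$, $q=1$, has the explicit density $f=C\ee^{-\chi|x|}$. Here $\alpha=\chi$, $D=1$ and $h=1+\chi\theta$, and \eqref{gamma0} gives $\gamma_0=0$, as it should. In dimension one the vector field $A$ vanishes, which is consistent with the pure exponential tail of \cite{CRS}.
\end{itemize}

\begin{Rema}
Our assumptions do not contain those of \cite{Fet} or \cite{EY1}, which allow anisotropic coefficients. The anisotropic tail remains open. So does the prefactor in the critical cases $\Phi(\alpha_c)=1$ with $n\leq2$ or $\gamma_0\geq\bg-1$.
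\end{Rema}

\end{document}
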